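# A null-space interior-point algorithm with restarts for equality and inequality constrained optimization: classification of every limit point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Yuan proved that their null-space primal-dual interior-point algorithm either solves the barrier subproblem or has *some* limit point that is an infeasible stationary point or a Fritz-John point. Their assumptions include bounded iterates and bounded Hessian approximations. We show by an example with $C^\infty$ data that other limit points of that algorithm need not be stationary in any of these senses. We then present a null-space interior-point algorithm with restarts that has no such limit points. For continuously differentiable data, *every* limit point of its complete iterate sequence, including inner and restoration iterates, is a Karush-Kuhn-Tucker (KKT) point, a Fritz-John point or an infeasible stationary point of the original problem. No constraint qualification and no bound on the iterates or Hessian approximations is assumed. If the constraints are analytic or semialgebraic, every feasible limit point satisfies the approximate KKT condition. For a variant of the algorithm, a feasible limit point is a KKT point whenever the constraint gradients are locally Lipschitz and a local error bound holds there. The algorithm stores its past iterates, and no rate of convergence is claimed.

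**Key words:** Global convergence, null-space technique, interior-point methods, restarts, sequential optimality conditions, error bounds

## 1. Introduction

This paper concerns the nonlinear program

$$\min\ f(x)\quad \text{s.t.}\quad g(x)\le 0,\quad h(x)=0, \tag{1.1}$$

where $f$ and $c=(g,h):\Re^n\to\Re^m$ are continuously differentiable. Interior-point methods treat it through the barrier subproblems

$$\min\ f(x)-\mu\sum_i\ln y_i\quad \text{s.t.}\quad g(x)+y=0,\quad h(x)=0, \tag{1.2}$$

with slack variables $y>0$ and a parameter $\mu>0$ that is driven to zero.

Let $c^+=(\max\{g,0\},h)$, and let $V=\|c^+\|$ be the constraint violation. Where $V>0$, it is continuously differentiable with $\nabla V=\nabla c\,c^+/V$. A point with $V>0$ and $\nabla V=0$ is an *infeasible stationary point*. A feasible point $x^*$ is a *Fritz-John point* if

$$u_0\nabla f(x^*)+\nabla g(x^*)u+\nabla h(x^*)v=0,\qquad u^Tg(x^*)=0$$

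for some $(u_0,u,v)\ne0$ with $u_0\ge0$ and $u\ge0$. It is a KKT point if one can take $u_0=1$. A feasible point $x^*$ is an *approximate KKT (AKKT) point* [2] if there are $x^k\to x^*$, $u^k\ge0$ and $v^k$ such that

$$\nabla f(x^k)+\nabla g(x^k)u^k+\nabla h(x^k)v^k\to0,\qquad u_i^k\to0\ \text{ whenever } g_i(x^*)<0. \tag{1.3}$$

A feasible point at which the Mangasarian-Fromovitz constraint qualification (MFCQ) fails is a Fritz-John point for every objective. The AKKT condition is more informative. It implies the Fritz-John conditions, and it implies the KKT conditions under the cone-continuity property, which is weaker than MFCQ and holds for affine constraints [4].

Liu and Yuan [18, Theorem 4.9] analyzed a null-space primal-dual algorithm for (1.2). They assumed twice continuously differentiable data, bounded iterates, and bounded Hessian approximations with a uniform null-space curvature condition. They concluded that either the penalty parameter is bounded and all limit points are KKT points of (1.2), or there exists a limit point that is an infeasible stationary point or a Fritz-John point of (1.1). The second alternative says nothing about the other limit points, and the Fritz-John conditions may say nothing about $f$.

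Related results fall into three groups.

- *No regularity is assumed, and selected limit points are classified.* This is the form of the interior-point theorems in [8, 9], of the later theorem of Dai, Liu and Sun [10], and of the SQP analysis in [7] when the penalty parameter degenerates. Stronger conditions are known for the limit points of *outer* iterates. De Marchi [11] obtains the AKKT condition for a regularized interior-point method. Andreani, Haeser, Prado and Secchin [3] obtain bounded multipliers for an augmented Lagrangian method under an error bound. These results do not cover the inner iterates.
- *Stronger conclusions are drawn under a regularity hypothesis.* Inexact restoration methods assume that restoration always succeeds with a step proportional to the violation [13]. Bolte and Pauwels [6] prove convergence of the iterates for semialgebraic data under a qualification condition. The complexity analysis of Li and Milz [17] uses a feasibility reduction property, which is verified under a uniform Polyak-Łojasiewicz condition.
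- *There are only inequality constraints.* Statements about every limit point are then classical for phase I–phase II methods of feasible directions [20], which remain feasible once they become feasible. If an equality is split into two inequalities, however, every feasible point becomes a Fritz-John point.

We know of no published result that classifies all limit points of all iterates in the presence of nonlinear equalities without a regularity hypothesis. Theorem 5.2 does so, assuming only continuous differentiability. It also gives the AKKT condition at each feasible limit point where $V$ has the Kurdyka-Łojasiewicz (KL) property. Theorem 6.1 treats a variant and gives the KKT conditions under a local error bound, if the constraint gradients are locally Lipschitz. We also sharpen the analysis of the unmodified algorithm of [18] under its own assumptions. If all its limit points are feasible, its KKT residual tends to zero along a subsequence (Theorem 3.2). Nevertheless, it can have a feasible limit point that is not even a Fritz-John point (Theorem 3.3).

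The new device is a restart rule. Past iterates are stored, and work always resumes at the stored point with the least objective value. Near a feasible KL point, a nearly feasible stored point can be restored to any accuracy with little change in $f$. It therefore bounds the objective values of all later inner iterates, although the algorithm never knows which stored points have this property. Restarting from a *known feasible* point is an established device; see [19]. The length estimate in Lemma 2.4 is the usual Łojasiewicz argument [1].

Section 2 describes the two kinds of steps. Section 3 analyzes the algorithm of [18]. Section 4 presents the new inner algorithm, and Section 5 the overall algorithm and the main theorem. Section 6 treats the variant, and Section 7 concludes.

Norms are Euclidean, $\mathcal B(x,\varrho)$ is a closed ball, $e$ is the vector of ones, $Y=\operatorname{diag}(y)$ and $U=\operatorname{diag}(u)$. The columns of $\nabla c$ are the constraint gradients. The constants $\sigma\in(0,1/2)$ and $\xi,\tau,\kappa\in(0,1)$ are fixed.

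## 2. The null-space step and the restoration step

**2.1. On the barrier subproblem.** For $z=(x,y)$ with $y>0$, let $\psi(z)$ be the objective of (1.2), and put

$$r=\begin{bmatrix}g+y\\ h\end{bmatrix},\quad R=\begin{bmatrix}\nabla g&\nabla h\\ I&0\end{bmatrix},\quad q=\begin{bmatrix}\nabla f\\ -\mu Y^{-1}e\end{bmatrix},\quad P=\begin{bmatrix}I&0\\ 0&Y/\mu\end{bmatrix}.$$

Let $\theta(z)=\|r\|$, so that $V(x)\le\theta(z)$. In [18] the slacks are scaled by $Y$. For fixed $\mu$ this only changes constants, but the scaling $Y/\mu$ gives estimates that are uniform as $\mu\to0$.

The merit function and its predicted change along $d=(d_x,d_y)$ are

$$\phi(z;\rho)=\psi(z)+\rho\theta(z),\qquad \pi(d;\rho)=q^Td+\rho\big(\|r+R^Td\|-\theta(z)\big).$$

Fix $\mu$, let $\alpha\in(0,1]$, and put $s=\alpha\|P^{-1}d\|$. If $s\le(1-\xi)\mu$, then $y+\alpha d_y\ge\xi y$. First-order expansions and convexity of the norm give

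$$\phi(z+\alpha d;\rho)\le\phi(z;\rho)+\alpha\pi(d;\rho)+(1+\rho)\,o(s)\qquad(s\to0). \tag{2.1}$$

The remainder is uniform for $z$ in a bounded set. No lower bound on $y$ is needed, since the logarithmic terms change only through $\alpha Y^{-1}d_y$.

The *slack reset* replaces $y$ by $\max\{y,-g(x)\}$. It increases neither $\psi$ nor $\theta$.

**2.2. The null-space step.** Given a range-space step $d_p$ and $Q=\operatorname{diag}(B,Y^{-1}U)$, the primal-dual direction of [18] solves

$$Qd+R\lambda=-q,\qquad R^Td=R^Td_p. \tag{2.2}$$

We measure stationarity by

$$\chi(z)=\min_\lambda\|P(q+R\lambda)\|=\min_{u,v}\big\|\big(\nabla f+\nabla g\,u+\nabla h\,v,\ \ Yu/\mu-e\big)\big\|. \tag{2.3}$$

For a minimizer $\lambda$, let $d^c=-P^2(q+R\lambda)$. The normal equations give $R^Td^c=0$. Hence, whatever the rank of $R$,

$$\|P^{-1}d^c\|=\chi(z),\qquad \pi(d^c;\rho)=-\chi(z)^2. \tag{2.4}$$

The vector $\mu d^c$ is the direction (2.2) for $d_p=0$, $B=I/\mu$ and $U=\mu Y^{-1}$.

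**Lemma 2.1** *Let $\mu_k\to0$ and $x^k\to x^*$. If $\theta(z^k)\to0$ and $\chi(z^k)\to0$, where $\chi(z^k)$ is computed with $\mu_k$, then $x^*$ is an AKKT point.*

*Proof.* The point $x^*$ is feasible and $y^k\to-g(x^*)$. Once $\chi(z^k)<1$, the minimizers in (2.3) satisfy $0<y_i^ku_i^k<2\mu_k$. Thus $u^k>0$, and $u_i^k\to0$ if $g_i(x^*)<0$. The first block in (2.3) gives the rest of (1.3). □

**2.3. The restoration step.** Suppose that $V(x)>0$ and $\nabla V(x)\ne0$. The *restoration step* from $x$ leads to $x^+=x-\ell\,\nabla V(x)/\|\nabla V(x)\|$, where $\ell$ is the first of $V(x),V(x)/2,V(x)/4,\dots$ for which

$$V(x^+)\le V(x)-\sigma\ell\|\nabla V(x)\|. \tag{2.5}$$

A *restoration path* is a finite or infinite sequence of points linked by such steps.

**Definition 2.2** *A feasible point $x^*$ is a KL point if there are $\varrho>0$ and a continuous concave function $\Phi$ on $[0,\infty)$, with $\Phi(0)=0$ and a positive continuous derivative on $(0,\infty)$, such that*

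$$\Phi'(V(x))\,\|\nabla V(x)\|\ge1\qquad\text{for all infeasible }x\in\mathcal B(x^*,3\varrho). \tag{2.6}$$

The definition does not involve $f$, and $\varrho$ can always be decreased. The following sufficient conditions are known; for (2), see also [3].

**Lemma 2.3** *A feasible point $x^*$ is a KL point in each of the following cases.*

*(1) MFCQ holds at $x^*$.*

*(2) Near $x^*$, $\nabla c$ is Lipschitz continuous and the error bound $\operatorname{dist}(x,\mathcal F)\le KV(x)$ holds, where $\mathcal F$ is the feasible set and $K$ is a constant.*

*(3) Near $x^*$, $c$ is real analytic, semialgebraic, or definable in some o-minimal structure.*

*In cases (1) and (2), $\|\nabla V\|$ is bounded away from zero on the infeasible points near $x^*$.*

*Proof.* The last assertion gives (2.6) with a linear $\Phi$, so in the first two cases we prove that assertion.

(1) Suppose that $\nabla V(x^k)\to0$ for infeasible $x^k\to x^*$. A limit point $(u,v)$ of the unit vectors $c^+(x^k)/V(x^k)$ satisfies $u\ge0$, $u^Tg(x^*)=0$ and $\nabla g(x^*)u+\nabla h(x^*)v=0$. This contradicts MFCQ.

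(2) Let $x$ be infeasible and near $x^*$. Let $\bar x$ be a nearest feasible point, and put $t=\|x-\bar x\|\le\|x-x^*\|$. For some constant $C$,

$$0\ge c^+(x)^Tc(\bar x)\ge V(x)^2-V(x)\|\nabla V(x)\|\,t-CV(x)t^2.$$

Dividing by $V(x)t$ gives $\|\nabla V(x)\|\ge1/K-Ct$.

(3) An analytic function restricted to a small closed ball is definable. Thus $V$ is continuous and definable near $x^*$. Every such function satisfies the Kurdyka-Łojasiewicz inequality with a concave desingularizing function [16, 5]. Since $V(x^*)=0$ and $V$ is $C^1$ where it is positive, that inequality is (2.6). □

**Lemma 2.4** *(1) If $V$ is bounded away from zero on an infinite restoration path, then every limit point of the path is an infeasible stationary point.*

*(2) Let $x^*$, $\varrho$ and $\Phi$ be as in Definition 2.2. There is $\bar v>0$ with the following property. If a restoration path $x^0,x^1,\dots$ meets $\mathcal B(x^*,2\varrho)$ and $V(x^0)\le\bar v$, then the whole path lies in $\mathcal B(x^*,3\varrho)$ and has length at most $\Phi(V(x^0))/\sigma$.*

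*Proof.* (1) A limit point $\bar x$ is infeasible. If $\nabla V(\bar x)\neq0$, there is $\bar\ell>0$ such that (2.5) holds for all $\ell\le\bar\ell$ and all $x$ near $\bar x$. Infinitely many steps then reduce $V$ by a fixed amount, which is impossible.

(2) Choose $\bar v$ with $\bar v+\Phi(\bar v)/\sigma<\varrho$. For a step that starts in $\mathcal B(x^*,3\varrho)$, concavity, (2.5) and (2.6) give

$$\Phi(V(x^i))-\Phi(V(x^{i+1}))\ge\Phi'(V(x^i))\big(V(x^i)-V(x^{i+1})\big)\ge\sigma\|x^{i+1}-x^i\|.$$

Let $x^{i_0}\in\mathcal B(x^*,2\varrho)$. Take the maximal block of consecutive points of the path that contains $x^{i_0}$ and lies in $\mathcal B(x^*,3\varrho)$. The steps that start in this block have total length at most $\Phi(V(x^0))/\sigma$. A step that enters the block has length at most $\bar v$. A point just before or just after the block would therefore be within $\varrho$ of $x^{i_0}$, contrary to maximality. Hence the block is the whole path. □

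## 3. The algorithm of Liu and Yuan

In this section $\mu>0$ is fixed. We recall Algorithm 3.1 of [18] and call it Algorithm LY. It stops if the iterate is a KKT point of (1.2), or if $PRr=0$ and $r\ne0$. Otherwise it takes a range-space step $d_p$ with

$$\theta\Delta\ge\kappa_1\|PRr\|^2,\qquad\|P^{-1}d_p\|\le\kappa_2\|Rr\|, \tag{3.1}$$

where $\Delta=\theta-\|r+R^Td_p\|$ and $\kappa_1,\kappa_2>0$ are constants. It then solves (2.2) and sets $T=(d-d_p)^TQ(d-d_p)$. If

$$q^Td+T/2\le\tau\rho_k\Delta, \tag{3.2}$$

it keeps $\rho_{k+1}=\rho_k$. Otherwise it sets $\rho_{k+1}=\max\{2\rho_k,(q^Td+T/2)/(\tau\Delta)\}$. In both cases

$$\pi_k:=\pi(d^k;\rho_{k+1})\le-(1-\tau)\rho_{k+1}\Delta_k-T_k/2. \tag{3.3}$$

The step-size $\alpha_k$ is the largest $\alpha\in(0,1]$ for which

$$y^k+\alpha d_y^k\ge\xi y^k,\qquad\phi(z^k+\alpha d^k;\rho_{k+1})\le\phi(z^k;\rho_{k+1})+\sigma\alpha\pi_k. \tag{3.4}$$

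The step is followed by the slack reset and by a dual update that keeps each $y_iu_i$ in a fixed interval $[\gamma_1\mu,\gamma_2\mu]$, where $\gamma_1>0$.

**Assumption 3.1** *The sequence $\{x^k\}$ is infinite and bounded. There is $\nu>0$ such that $H_k=P_kQ_kP_k$ satisfies $\|H_k\|\le\nu$, and $t^TH_kt\ge\|t\|^2/\nu$ whenever $R_k^TP_kt=0$.*

For an infinite sequence this follows from Assumption 4.1 of [18]. There $\{B_k\}$ is bounded and $d^TQd\ge\beta\|d_x\|^2$ on the null space of $R^T$. In addition, $d^TQd\ge\gamma_1\mu\|Y^{-1}d_y\|^2-\|B\|\|d_x\|^2$. A convex combination of these two bounds gives the required one.

The next theorem rests on the fact that, near feasibility, the penalty parameter increases only where the null-space step is short. Related estimates occur in trust-region SQP theory; see [15].

**Theorem 3.2** *Under Assumption 3.1, every infeasible limit point of Algorithm LY is an infeasible stationary point. If there is no such limit point, then $r^k\to0$, and the multipliers $\lambda^k$ from (2.2) satisfy*

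$$\liminf_{k\to\infty}\|P_k(q^k+R_k\lambda^k)\|=0.$$

*Proof.* We have $y_i\le\theta+|g_i(x)|$, and $\{x^k\}$ is bounded. So there is $C$ such that $\psi+\rho_0\theta/2+C\ge0$ at all iterates. The quantity

$$\Theta(z,\rho)=\frac{\phi(z;\rho)+C}{\rho-\rho_0/2}=\theta+\frac{\psi+\rho_0\theta/2+C}{\rho-\rho_0/2}$$

is then at least $\theta$ and is nonincreasing in $\rho\ge\rho_0$. By (3.4),

$$\Theta(z^{k+1},\rho_{k+1})\le\Theta(z^k,\rho_k)-\sigma\alpha_k|\pi_k|/\rho_{k+1}.$$

Hence $\{z^k\}$ is bounded and $\alpha_k|\pi_k|/\rho_{k+1}\to0$.

Put $p=P^{-1}d_p$ and $t=P^{-1}(d-d_p)$. Since $R^TPt=0$, (2.2) gives

$$P(q+R\lambda)=-H(p+t),\qquad T=-t^T(Pq+Hp). \tag{3.5}$$

By (3.1), $\|p^k\|=O(\theta(z^k))$. Since $T\ge\|t\|^2/\nu$, (3.5) shows that $\{t^k\}$ is bounded. Thus $\{P_k^{-1}d^k\}$ is bounded.

If $|\pi_k|/\rho_{k+1}$ were bounded away from zero on a subsequence, then by (2.1) so would be $\alpha_k$. Therefore $\pi_k/\rho_{k+1}\to0$. By (3.3) and (3.1), $\Delta_k\to0$ and $P_kR_kr^k\to0$.

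At a limit point $(x^*,y^*)$ we thus have $y_i^*(g_i(x^*)+y_i^*)=0$ and $\nabla c(x^*)r^*=0$. The slack reset ensures $g(x^*)+y^*\ge0$, so $r^*=c^+(x^*)$. This proves the first assertion. It also shows that $r^k\to0$, and hence $p^k\to0$, if all limit points are feasible.

Assume the latter. If $\{\rho_k\}$ is bounded, then $\pi_k\to0$, and $T_k\to0$ by (3.3). Otherwise (3.2) fails infinitely often. At those iterations (3.5) gives

$$0<q^Td+T/2=(Pq)^Tp-t^THp-T/2,$$

so $T_k=O(\|p^k\|)$. In both cases $t^k\to0$ along a subsequence, and the first equation in (3.5) completes the proof. □

Thus, when all limit points are feasible, the KKT residual of (1.2) at $(z^k,\lambda^k)$ falls below any tolerance, however degenerate the constraints are. No Fritz-John exit is needed for termination. If the tolerances tend to zero with $\mu$, Lemma 2.1 applies to the resulting outer iterates.

The remaining limit points of Algorithm LY cannot be controlled.

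**Theorem 3.3** *There is an equality constrained problem with $C^\infty$ data on which Algorithm LY can generate a sequence that satisfies all the assumptions of [18, Theorem 4.9] and has a feasible limit point that is not a Fritz-John point.*

*Proof.* Let $\zeta$ be a $C^\infty$ function that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. For $j\ge4$ put $s_j=1+2^{-j}$ and $\varepsilon_j=2^{-3^j}$. On $\Re^3$ define $f(x)=(x_1-3/4)^2+x_2$ and

$$h(x)=\zeta(2x_1)\begin{bmatrix}x_2\\ x_3\end{bmatrix}+\sum_{j\ge4}\varepsilon_j\,\zeta\big(2^{j+2}(x_1-s_j)\big)\begin{bmatrix}1-\varepsilon_jx_2\\ (x_1-s_j)(x_2-\varepsilon_j^3)\end{bmatrix}.$$

The terms have disjoint supports. On bounded sets, the derivatives of order $i$ of the $j$th term are $O(\varepsilon_j2^{ij})$. Hence $h$ is $C^\infty$.

Take $\sigma=1/4$, $\tau=1/2$, $\rho_0=1$ and $x^0=0$. Use $d_p=-\nabla h\,h$ and $B=bI$, with $b\in[1/2,3/2]$ specified below. Then $d-d_p$ is the projection of $-\nabla f/b$ onto the null space of $\nabla h^T$.

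Let $\delta_4=0$ and $\delta_{j+1}=\varepsilon_j^3(2-\varepsilon_j^4)$. We claim that the algorithm takes the unit steps

$$(0,\delta_j,0)\ \to\ (s_j,0,0)\ \to\ (s_j,\varepsilon_j^3,0)\ \to\ (0,\delta_{j+1},0),\qquad j=4,5,\dots,$$

and that $\rho$ changes only in the second step of each cycle, where it becomes $2/\varepsilon_j^2$. We argue by induction and omit the index $j$.

*First step.* Here $h=(\delta,0)$, and the constraint gradients are $(0,1,0)$ and $(0,0,1)$. With $b=3/(2s)$ we get $d=(s,-\delta,0)$, $\Delta=\delta$, $T=3s/2$ and $q^Td=-3s/2-\delta$. So (3.2) holds, and $\pi=-3s/2-(1+\rho)\delta$. The merit function changes by $\pi+s^2+\rho\varepsilon$. This is at most $\pi/4$, because

$$\rho\varepsilon\le1/16\le s(9/8-s).$$

Here we used that $\rho\varepsilon$ equals $\varepsilon_4$ if $j=4$ and $2\varepsilon_{j-1}$ otherwise.

*Second step.* Here $h=(\varepsilon,0)$, and the gradients are $(0,-\varepsilon^2,0)$ and $(-\varepsilon^4,0,0)$. With $b=1$ we get $d=d_p=(0,\varepsilon^3,0)$, $\Delta=\varepsilon^5$, $T=0$ and $q^Td=\varepsilon^3$. So (3.2) fails and $\rho$ becomes $2/\varepsilon^2$. The merit function is affine along the step, which is therefore accepted.

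*Third step.* Here $h=(\varepsilon',0)$ with $\varepsilon'=\varepsilon(1-\varepsilon^4)$, and the gradients are $(0,-\varepsilon^2,0)$ and $0$. With $b=2-3/(2s)$ we get $d=(-s,\varepsilon^2\varepsilon',0)$, $\Delta=\varepsilon^4\varepsilon'$, $T=s(2s-3/2)\in[1/2,2/3]$ and $q^Td=-T+\varepsilon^2\varepsilon'$. So (3.2) holds and $\pi>-1$. The objective increases by at most $1$, while $\rho\|h\|$ decreases by at least $1/\varepsilon$. The step is accepted.

In all three steps, (3.1) holds with $\kappa_1=\kappa_2=1$. The iterates are bounded and $I/2\preceq B_k\preceq3I/2$. The origin is a feasible limit point. The constraint gradients there are linearly independent, and $\nabla f(0)=(-3/2,1,0)$ is not in their span. □

In this example each increase of $\rho$ raises the merit function enough to pay for a return to the origin. The restart rule of Section 5 prevents such returns.

## 4. The inner algorithm

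Let $\mu\in(0,1)$ and $\omega=\mu^{1/4}$. From now on, $\phi(z)=\phi(z;1/\mu)$ and $\pi(d)=\pi(d;1/\mu)$. One execution of the following algorithm is called a *run*.

**Algorithm 4.1** *(A run on the barrier subproblem (1.2))*

**Step 1** Given $x$ with $V(x)\le\mu^2$, set $y_i=\max\{-g_i(x),\mu^2\}$. The first iterate is $z=(x,y)$.

**Step 2** If $\chi(z)\le\omega$, end the run.

**Step 3** Choose a direction $d$ such that

$$\pi(d)\le-\kappa\min\{1,\chi(z)^2\}\max\{\|P^{-1}d\|,\mu\}. \tag{4.1}$$

**Step 4** Let $\alpha$ be the first of $1,1/2,1/4,\dots$ for which

$$y+\alpha d_y\ge\xi y,\qquad\alpha\|d_x\|\le\omega,\qquad\phi(z+\alpha d)\le\phi(z)+\sigma\alpha\pi(d). \tag{4.2}$$

**Step 5** If $\theta(z+\alpha d)>\omega$, discard this trial point and end the run. Otherwise apply the slack reset to $z+\alpha d$, take the result as the next iterate $z$, and go to Step 2.

In Step 3 we have $\chi(z)>\mu$, so $d^c$ satisfies (4.1) by (2.4). One may therefore try the primal-dual direction (2.2) with any $d_p$ and any symmetric $B$, such as an exact Hessian or a quasi-Newton matrix. If that direction does not exist or violates (4.1), one uses $d^c$. This customary kind of descent test replaces all assumptions on $B$ and $d_p$. Step 4 is finite by (2.1).

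**Lemma 4.2** *(1) The first iterate of a run satisfies $\theta(z)\le(1+\sqrt m)\mu^2$ and*

$$\phi(z)\le f(x)+\delta(\mu),\qquad\delta(\mu):=(1+\sqrt m)^2\mu+2m\mu\ln(1/\mu). \tag{4.3}$$

*All later iterates satisfy $\theta(z)\le\omega$, and all iterates satisfy $V(x)\le\omega$. Consecutive iterates $z,z^+$ satisfy*

$$\phi(z^+)\le\phi(z)-\sigma\kappa\min\{1,\chi(z)^2\}\,\|x^+-x\|. \tag{4.4}$$

*(2) For each bounded set $X\subset\Re^n$ there is $C$ such that, for all small $\mu$, all $x\in X$ and all $y>0$,*

$$\phi(z)\ge f(x)-C\mu+\frac{\min\{\theta(z),\theta(z)^2\}}{4\mu}. \tag{4.5}$$

*Consequently, for each constant $M$ and all small $\mu$, the conditions $x\in X$ and $\phi(z)\le M$ imply $\theta(z)\le\omega$.*

*Proof.* (1) At the first iterate, $y_i\ge\mu^2$ and $0\le g_i+y_i\le\max\{g_i,0\}+\mu^2$. This gives the bound on $\theta$ and (4.3). The other assertions follow from Step 5, (4.1), (4.2) and $\|d_x\|\le\|P^{-1}d\|$.

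(2) On $X$ we have $\ln y_i\le y_i\le\theta+C_1$ for a constant $C_1$. Hence $\phi\ge f-m\mu(C_1+\theta)+\theta/\mu$, which gives (4.5) for small $\mu$. If $\theta>\omega$, the last term of (4.5) is at least $1/(4\sqrt\mu)$, which proves the last assertion. □

**Lemma 4.3** *If a run is infinite, then its iterates satisfy $\|x^k\|\to\infty$.*

*Proof.* Suppose that a subsequence of $\{x^k\}$ is bounded. Since $\theta(z^k)$ is bounded, so is $z^k$ along this subsequence. The decreasing sequence $\{\phi(z^k)\}$ is therefore bounded below.

Since $\chi(z^k)>\omega$, (4.1) gives $\pi(d^k)\le-\kappa\omega^2\max\{\|P_k^{-1}d^k\|,\mu\}$. By (2.1), there is $\bar s>0$ such that, along the subsequence, (4.2) holds whenever $\alpha\le1$ and $\alpha\|P_k^{-1}d^k\|\le\bar s$. Thus either $\alpha_k=1$ or $\alpha_k\|P_k^{-1}d^k\|>\bar s/2$. Each of these iterations reduces $\phi$ by at least $\sigma\kappa\omega^2\min\{\mu,\bar s/2\}$, a contradiction. □

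## 5. The overall algorithm and its global convergence

The overall algorithm maintains a list of *entries*. An entry consists of a point $x$ and an integer label $j$. Both may change, but no entry is ever deleted.

**Algorithm 5.1** *(The overall algorithm for problem (1.1))*

**Step 1** Given $x^0\in\Re^n$ and $\mu_j\in(0,1)$ with $\mu_j\to0$, start the list with the entry $(x^0,0)$.

**Step 2** Select an entry $(x,j)$ with the least value of $f(x)$, breaking ties arbitrarily. If $V(x)\le\mu_j^2$, go to Step 4.

**Step 3** If $\nabla V(x)=0$, stop. Otherwise replace the point of the selected entry by the result of one restoration step from $x$, and go to Step 2.

**Step 4** Raise the label of the selected entry to $j+1$, keeping its point. Apply Algorithm 4.1 from $x$ with $\mu=\mu_j$, and call this a run of *level* $j$. For each iterate $(x',y')$ of the run after the first, add a new entry $(x',j+1)$. Go to Step 2.

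If the algorithm stops, it does so at an infeasible stationary point. Otherwise, let $\{x^k\}$ be the *complete sequence*. It consists of $x^0$, the results of all restoration steps, and the $x$-parts of all iterates of all runs, in order of generation. Each new point comes from a single line search, so no inner loop is left out of this sequence.

**Theorem 5.2** *Let $f$, $g$ and $h$ be continuously differentiable, and suppose that Algorithm 5.1 does not stop. Let $x^*$ be any limit point of the complete sequence.*

*(1) If $x^*$ is infeasible, it is an infeasible stationary point.*

*(2) If $x^*$ is a feasible KL point, there are run iterates $z^i$, taken from runs whose levels tend to infinity, with $x^i\to x^*$, $\theta(z^i)\to0$ and $\chi(z^i)\to0$. In particular, $x^*$ is an AKKT point.*

*(3) In all cases, $x^*$ is a KKT point of (1.1), an infeasible stationary point, or a Fritz-John point at which MFCQ fails.*

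*If, in addition, the complete sequence is bounded, then either all its limit points are infeasible stationary points, or at least one of them is an AKKT point.*

*Proof.* If some run is infinite, there is no limit point, by Lemma 4.3. So assume that all runs are finite. The successive points of an entry form a restoration path, which we call the path of that entry.

Suppose first that there are finitely many runs. Then there are finitely many entries, and $x^*$ is a limit point of the infinite path of one of them. The label of this entry is eventually a constant $j$, so $V>\mu_j^2$ on its path. By Lemma 2.4(1), $x^*$ is an infeasible stationary point. All assertions hold in this case.

From now on, there are infinitely many runs. We proceed in five steps.

*(a) The levels of the runs tend to infinity.* There is only one run of level $0$. An entry acquires the label $j+1$ only by starting a run of level $j$ or by being created in one. It starts at most one run with that label. Since runs are finite, induction shows that there are finitely many runs of each level. By Lemma 4.2(1), $\theta$ and $V$ therefore tend to zero along the run iterates.

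*(b) Assertion (1) holds, and every feasible KL limit point is a limit of run iterates.* The point $x^*$ is the limit of a subsequence of one of three types:

- (i) run iterates;
- (ii) results of restoration steps of a single entry;
- (iii) results of restoration steps of pairwise distinct entries.

In case (i), $x^*$ is feasible by (a), and there is nothing more to prove.

In case (ii), if $V$ is bounded away from zero on the path, Lemma 2.4(1) applies. Otherwise $V\to0$ on the path, and $x^*$ is feasible. The label of the entry is then unbounded, since a restoration step with label $j$ requires $V>\mu_j^2$. So the entry starts infinitely many runs. If $x^*$ is a KL point, Lemma 2.4(2) shows that a tail of the path has finite length. The path then converges to $x^*$, and so do the starting points of those runs.

In case (iii), let $w^i$ be the run iterates at which the entries were created. By (a), $V(w^i)\to0$. Since $V$ decreases along paths, $x^*$ is feasible. If $x^*$ is a KL point, Lemma 2.4(2) shows that the lengths of these paths tend to zero. Hence $w^i\to x^*$.

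*(c) Stored points near a KL point bound all later runs.* Let $x^*$ be a feasible KL limit point, with $\varrho$ and $\Phi$ as in Definition 2.2. Let $\phi^*$ be the upper limit, over all runs, of the value of $\phi$ at the first iterate. We claim that

$$\phi^*\le\liminf_{i\to\infty}f(w^i) \tag{5.1}$$

whenever $w^i\in\mathcal B(x^*,2\varrho)$ are $x$-parts of iterates of distinct runs.

At the end of its run, $w^i$ is the point of some entry. For large $i$, Lemma 2.4(2) applies to the subsequent path of that entry. Let $L$ be a Lipschitz constant of $f$ on $\mathcal B(x^*,3\varrho)$. At all later times, the list then contains a point with objective value at most $f(w^i)+L\Phi(V(w^i))/\sigma$.

By Step 2, every later run starts from a point that obeys the same bound. Since $\delta(\mu)\to0$ as $\mu\to0$, (4.3) and (a) give

$$\phi^*\le f(w^i)+L\Phi(V(w^i))/\sigma.$$

Letting $i\to\infty$ proves (5.1).

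By (b), there are iterates $w^i\to x^*$ of distinct runs. Thus $\phi^*\le f(x^*)$. Since $\phi$ decreases within a run, (4.5) gives $\phi^*\ge f(x^*)$. Hence $\phi^*=f(x^*)$, and in particular $\phi^*$ is finite.

*(d) Assertion (2) holds.* Suppose not. After decreasing $\varrho$, we may assume that for some $\epsilon\in(0,1)$ we have $\chi(z)\ge\epsilon$ at all iterates of sufficiently late runs with $x\in\mathcal B(x^*,\varrho)$. Step (c) remains valid for this $\varrho$.

Take $w^i\to x^*$ as above, and follow the run that contains $w^i$, for large $i$. This run cannot end at an iterate with $x\in\mathcal B(x^*,\varrho)$, for two reasons.

- Step 2 of Algorithm 4.1 does not end it, since $\chi\ge\epsilon>\omega$.
- Step 5 does not end it. The trial point has its $x$-part in $\mathcal B(x^*,2\varrho)$ by (4.2), and its merit value is at most $\phi^*+1$. So it satisfies $\theta\le\omega$ by Lemma 4.2(2).

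The run is finite, so it leaves the ball after $w^i$. Let $\tilde z^i$ be the first subsequent iterate with $\tilde x^i\notin\mathcal B(x^*,\varrho)$. By (4.2), $\tilde x^i\in\mathcal B(x^*,2\varrho)$. The steps from $w^i$ to $\tilde x^i$ have total length at least $\varrho-\|w^i-x^*\|$. Summing (4.4) over them and using (4.5), we obtain

$$\limsup_{i\to\infty}f(\tilde x^i)\le\limsup_{i\to\infty}\phi(\tilde z^i)\le\phi^*-\sigma\kappa\epsilon^2\varrho.$$

This contradicts (5.1) applied to $\{\tilde x^i\}$. So the iterates described in (2) exist, and Lemma 2.1 shows that $x^*$ is an AKKT point.

*(e) The remaining assertions hold.* Let $x^*$ be feasible. If MFCQ fails at $x^*$, it is a Fritz-John point. If MFCQ holds, it is a KL point by Lemma 2.3, hence an AKKT point, and hence a KKT point. Together with (1), this proves (3).

Finally, let the complete sequence be bounded. The merit values in all runs are bounded above by (4.3), and the $x$-parts of the trial points in Step 5 are bounded by (4.2). By Lemma 4.2(2), all sufficiently late runs end in Step 2, with $\chi\le\omega$. By Lemma 2.1, every limit point of their last iterates is an AKKT point. □

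Lemma 2.3(3) and Theorem 5.2 give the following result.

**Corollary 5.3** *Let $f$ be continuously differentiable. Let $c$ be real analytic, or continuously differentiable and semialgebraic. Then every limit point of the complete sequence is an infeasible stationary point or an AKKT point. Every feasible limit point with the cone-continuity property is a KKT point.*

## 6. Convergence under an error bound

A local error bound permits redundant constraints and Jacobians of varying rank, but it does not turn AKKT points into KKT points. To cover this case we regularize the null-space step. The *regularized variant* is Algorithm 5.1 with the following definitions in Algorithm 4.1:

$$\phi=\psi+\frac{\theta^2}{2\mu},\qquad\lambda=\frac r\mu,\qquad\pi(d)=(q+R\lambda)^Td,\qquad\chi=\|P(q+R\lambda)\|. \tag{6.1}$$

Here $\phi$ is the classical mixed penalty-barrier function [12], and $\pi(d)=\nabla\phi^Td$. The natural trial direction solves $Qd+R\lambda^+=-q$ and $R^Td-\mu\lambda^+=-r$, in the manner of [14]. The direction $d^c=-P^2(q+R\lambda)$ again satisfies $\|P^{-1}d^c\|=\chi$ and $\pi(d^c)=-\chi^2$, so Step 3 can always be carried out.

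The bound on the multipliers in the next proof follows the idea of [3].

**Theorem 6.1** *Theorem 5.2 and Corollary 5.3 hold for the regularized variant. If, moreover, $\nabla c$ is locally Lipschitz continuous, then every limit point of its complete sequence is a KKT point of (1.1), an infeasible stationary point, or a Fritz-John point at which the local error bound of Lemma 2.3(2) fails.*

*Proof.* We first check the preliminary results under (6.1).

- Lemma 2.1 uses only the existence of a $\lambda$ with $\chi=\|P(q+R\lambda)\|$.
- The expansion $\phi(z+\alpha d)\le\phi(z)+\alpha\pi(d)+o(\alpha\|P^{-1}d\|)$ holds uniformly on bounded sets. So Step 4 is finite and Lemma 4.3 holds.
- At the first iterate of a run, $\theta^2/(2\mu)\le(1+\sqrt m)^2\mu$, which gives (4.3).
- The inequality $\theta^2/(2\mu)-m\mu\theta\ge\theta^2/(4\mu)-m^2\mu^3$ gives (4.5).

The rest of Lemma 4.2 is unchanged. The proof of Theorem 5.2 uses no other property of $\phi$, $\pi$ or $\chi$.

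Now let $x^*$ be a feasible limit point at which the error bound holds. By Lemma 2.3(2), it is a KL point, and $\|\nabla V\|\ge\eta>0$ at nearby infeasible points. Take the iterates given by Theorem 5.2(2), omit their index, and write $\lambda=(u,v)=r/\mu$.

Once $\chi<1$, we have $0<y_iu_i<2\mu$, that is, $r_i>0$ and $y_ir_i<2\mu^2$. Since $r_i-y_i=g_i$,

$$r_i-\max\{g_i,0\}=\min\{r_i,y_i\}<\sqrt2\,\mu.$$

Hence $\|\lambda-c^+/\mu\|\le\sqrt{2m}$. Since $\nabla f+\nabla c\,\lambda\to0$, it follows that $\nabla c\,c^+/\mu$ is bounded. But $\|\nabla c\,c^+\|\ge\eta V$, so $V/\mu$ is bounded, and therefore so is $\lambda$. Any limit point of these multipliers satisfies the KKT conditions at $x^*$.

At a feasible limit point where the error bound fails, the Fritz-John conditions hold by Theorem 5.2(3). □

## 7. Conclusion

The global convergence theorem of [18] guarantees one stationary limit point, under boundedness assumptions on the iterates and the Hessian approximations. Theorem 3.3 shows that the algorithm of [18] can have other limit points that are not stationary. With restarts from stored iterates, every limit point of the complete sequence is a KKT, Fritz-John or infeasible stationary point of the original problem, for arbitrary continuously differentiable data. The Fritz-John conclusion improves to the AKKT condition at KL points. For the regularized variant it improves to the KKT conditions under a local error bound and locally Lipschitz constraint gradients.

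These results are asymptotic. Without a boundedness assumption, limit points need not exist. The list of entries can grow without bound, and the penalty parameter is tied to $1/\mu$. The bounded-penalty and superlinear convergence results of [18] are therefore not claimed for Algorithm 5.1, and we report no numerical experiments. Whether Theorem 5.2 can be achieved with bounded storage is left open.
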